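# Super Consistency in Depth: An All-Time Sharpness Law for Linear Residual Networks under Small-Step Noisy SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Noci et al. (2024) observed that under Depth-$\mu$P the sharpness of a residual network follows a depth-independent curve throughout training if each block has one layer, but drifts with depth if each block has two. Learning rate transfer succeeds and fails in the same cases. We prove this dichotomy for linear residual networks with scalar output and linearly independent inputs, trained by SGD with label noise in the limit of small learning rate. After that limit, the width $N$ and depth $L$ grow jointly, with $\log L=o(N)$.

With one layer per block, the Hessian spectrum converges to a deterministic curve **uniformly over all training time**. With two layers, it equals its infinite-size limit multiplied by $\exp(-\sigma^2\eta^2|y|^2t/L)$, again with an error that vanishes uniformly in time. Here $\sigma$ is the noise level, $\eta$ the learning rate, $y$ the label vector and $t$ the step. In this regime, tuned learning rates transfer at every training budget for one-layer blocks. For two-layer blocks, a change of depth can reverse the ranking of learning rates. At width one we derive the corresponding depth correction at arbitrary learning rates, along bounded trajectories.

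## 1 Introduction

Large networks are usually trained with hyperparameters tuned on smaller proxies. This practice relies on parametrizations under which training has a size-independent limit: $\mu$P for width (Yang and Hu, 2021) and Depth-$\mu$P for depth (Bordelon et al., 2023; Yang et al., 2023). These limits hold the number of steps fixed, whereas real runs have far more steps than layers.

Noci et al. (2024) therefore separated two properties. A quantity is *consistent* if it is near its limit at a fixed time. It is *super consistent* if its finite-size error does not build up during training. In their experiments the sharpness, the top Hessian eigenvalue, is super consistent in depth with $k=1$ layer per residual block. With $k=2$ it is not, and the learning rate does not transfer. Their theory concerns the width of a two-layer linear network and leaves this observation open.

A fixed-time limit cannot decide the matter, because both architectures have one. Two-layer blocks are known to be lazy in the limit, meaning that their weights barely move. This does not say whether, when, or by how much a finite network departs from the limit. We answer these questions for linear residual networks under small-step SGD with label noise. Our results are as follows.

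- At fixed times, both architectures have a joint width–depth limit. The two-layer limit is that of a one-layer network whose residual branches learn twice as fast (Proposition 3.1).
- For $k=1$, the Hessian spectrum is super consistent in width and depth over an unbounded horizon. For $k=2$ it is not, and we determine the accumulated error at all times (Theorem 3.2).
- In the same regime, the curve of loss against learning rate transfers at every budget for $k=1$. For $k=2$, its minimizer can move from one end of the search interval to the other (Corollary 4.2).
- At width one, the mechanism also operates at large learning rates, as long as the trajectory stays bounded (Proposition 5.1).

Related work is discussed in Appendix A. Proofs are in Appendices B–E.

## 2 Background and Definitions

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for operator norms. Fix inputs $X\in\mathbb R^{D\times n}$ with $G:=X^\top X\succ0$, and labels $y\in\mathbb R^n\setminus\{0\}$. The network is

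$$H_0=EX,\qquad H_\ell=P_\ell H_{\ell-1},\qquad P_\ell=I+L^{-1/2}W_\ell,\qquad f=H_L^\top v,$$

with $E\in\mathbb R^{N\times D}$, $v\in\mathbb R^N$ and $W_\ell\in\mathbb R^{N\times N}$. For $k=1$, $W_\ell$ is a parameter. For $k=2$, $W_\ell=B_\ell A_\ell$ is a product of two square parameter matrices. All parameters $\theta$ are trained, and their entries start i.i.d. $\mathcal N(0,1/N)$. This is Depth-$\mu$P with linear activation, with the weights rescaled so that the learning rate carries no factor of $N$ or $L$.

We also use one-layer blocks with *gain* $\kappa\in\{1,2\}$. Here $W_\ell$ is $\sqrt\kappa$ times the trained parameter and still starts with $\mathcal N(0,1/N)$ entries. Gain one is the case $k=1$.

**Hessian and NTK.** Let $r=f-y$, $\mathcal L=\frac12|r|^2$, $J=Df$, $\Theta=JJ^\top$ and $F=\operatorname{tr}\Theta$. Define $b_L=v$ and $b_{\ell-1}=P_\ell^\top b_\ell$, so that $f=H_\ell^\top b_\ell$ for every $\ell$. Then

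$$\Theta=|b_0|^2G+H_L^\top H_L+\frac1L\sum_{\ell=1}^L\Theta_\ell, \tag{1}$$

where

$$\Theta_\ell=\begin{cases}\kappa|b_\ell|^2H_{\ell-1}^\top H_{\ell-1}&\text{(one layer)},\\ |b_\ell|^2H_{\ell-1}^\top A_\ell^\top A_\ell H_{\ell-1}+|B_\ell^\top b_\ell|^2H_{\ell-1}^\top H_{\ell-1}&\text{(two layers)}.\end{cases}$$

On the set of global minimizers $\mathcal M=\{f=y\}$ we have $b_0\ne0$, and hence $\Theta\succ0$. So $\mathcal M$ is a smooth manifold, and on it the nonzero Hessian eigenvalues are those of $\Theta$. The sharpness $\lambda$ is the largest of them.

**Training.** Each step draws a uniform mini-batch of size $n_b$ and adds fresh independent noise $\pm\sigma_0$ to its labels. With the unbiased gradient estimate, the update is

$$\theta_{t+1}=\theta_t-\eta J^\top(r+\zeta_t).$$

The noise $\zeta_t$ is conditionally centered, with covariance $\sigma^2I+O(|r|^2)$, where $\sigma^2=n\sigma_0^2/n_b>0$.

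We use the following result of Katzenberger (1991), as applied to SGD by Li, Wang and Arora (2022). Suppose the minimizers of a smooth loss form a manifold on which the Hessian has rank equal to the codimension, and the gradient noise has covariance $\sigma^2\nabla^2\mathcal L$ there. Suppose gradient flow from $\theta_0$ converges to a point $\theta(0)$ of this manifold, and that

$$\theta'(\tau)=-\nabla_{\mathcal M}F(\theta(\tau)) \tag{2}$$

has a global solution. Then, as $\eta\to0$, the iterate at step $\lfloor4\tau/(\sigma^2\eta^2)\rfloor$ converges in probability to $\theta(\tau)$, uniformly on compact subsets of $\tau>0$.

Lemma B.3 verifies the convergence of gradient flow. The solution of (2) is global because

$$F'=-|\theta'|^2,\qquad |\theta(\tau)-\theta(0)|^2\le\tau F(0). \tag{3}$$

We write $\Theta_{N,L}(\tau)$, $F_{N,L}(\tau)$ and $\lambda_{N,L}(\tau)$ for the values along (2).

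**Infinite Width and Depth.** Unless stated otherwise, limits are in probability over the initialization, as $N,L\to\infty$ with $\log L=o(N)$. We abbreviate "with probability tending to one" by whp. We call a quantity *super consistent* if it converges uniformly over $\tau\in[0,\infty)$.

## 3 Super Consistency of the Landscape in Depth

We begin with bounded times, where both architectures behave well.

**Proposition 3.1 (Consistency).** *Consider one-layer blocks with gain $\kappa$, or two-layer blocks, for which we set $\kappa=2$.*

1. *After any fixed number of gradient descent steps, $f$ and $\Theta$ converge to deterministic limits, uniformly over bounded sets of learning rates.*
2. *$\Theta_{N,L}(\tau)$ converges to a deterministic curve $\Theta^\kappa_\infty(\tau)$, uniformly on bounded intervals.*

*The limits depend on the architecture only through $\kappa$.*

Our main result removes the restriction on time, and the two architectures separate.

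**Theorem 3.2 (Sharpness Laws).** *In the setting of Section 2, $\Theta_\infty^\kappa(\tau)\to\kappa\,yy^\top$ as $\tau\to\infty$. With one layer per block,*

$$\sup_{\tau\ge0}\big\|\Theta_{N,L}(\tau)-\Theta_\infty^1(\tau)\big\|\to0 .$$

*With two layers per block,*

$$\sup_{\tau\ge0}\big\|\Theta_{N,L}(\tau)-e^{-4|y|^2\tau/L}\,\Theta_\infty^2(\tau)\big\|\to0 .$$

By Weyl's inequality, the same statements hold for every nonzero Hessian eigenvalue.

**Implications for $k=1$.** The spectrum is super consistent, jointly in width and depth. Two properties of the landscape explain this. First, no minimizer of a deep network is appreciably flatter than the end point of the limiting curve, however far it lies from initialization.

**Lemma 3.3 (Floor).** *For one-layer blocks, every point of $\mathcal M$ satisfies*

$$\Theta\succeq\kappa\,\big(|y|^2\operatorname{tr}G/F^2\big)^{1/L}\,yy^\top .$$

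Second, training approaches this floor in a time that is independent of the model size.

**Lemma 3.4 (Slope).** *For one-layer blocks and any $\varepsilon,F_0>0$, there is $c>0$ with the following property. For each fixed $R$, whp every $\theta\in\mathcal M$ with $|\theta-\theta_0|\le R$ and $\kappa|y|^2+\varepsilon\le F(\theta)\le F_0$ satisfies*

$$|\nabla_{\mathcal M}F(\theta)|^2\ge\frac{c}{1+|\theta-\theta_0|^2}.$$

Since $F$ decreases along (2), the spectrum stays near the floor once it arrives there.

**Implications for $k=2$.** Let $\lambda_\infty(\tau)$ be the top eigenvalue of $\Theta^2_\infty(\tau)$. The finite-size error is

$$\lambda_\infty(\tau)-\lambda_{N,L}(\tau)=\lambda_\infty(\tau)\big(1-e^{-4|y|^2\tau/L}\big)+o(1).$$

The limit is therefore accurate up to time $\tau_L$ if and only if $\tau_L=o(L)$. The supremum of the error tends to $2|y|^2$, which is the whole long-time sharpness of the limit. Extra width does not help.

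The cause is visible in (1). The kernel of a two-layer block depends on the block's own weights, and noise shrinks those weights in the relevant directions at a rate of order $1/L$. The infinite-depth limit sets this rate to zero.

## 4 Consequences for Learning Rate Transfer

The checkpoint $\theta(\tau)$ is linearly stable for gradient descent up to the learning rate $2/\lambda_{N,L}(\tau)$. For $k=1$, this threshold is asymptotically independent of model size, simultaneously at all checkpoints. For $k=2$, at time $\tau=sL$ with $s>0$, it tends to $e^{4|y|^2s}/|y|^2$.

To describe tuning by the loss, we compare learning rates $\eta=\epsilon a$ with $a\in[a_1,a_2]\subset(0,\infty)$. All runs have the same budget of $\lfloor4T/(\sigma^2\epsilon^2)\rfloor$ steps. Let $\overline{\mathcal L}$ be the training loss averaged over the second half of a run.

**Lemma 4.1 (Transfer curve).** *Fix the network and an initialization from which gradient flow converges to $\mathcal M$. For each $a$ and $T$, as $\epsilon\to0$,*

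$$\frac{4\,\overline{\mathcal L}}{\sigma^2\epsilon}\;\longrightarrow\;\mathcal C_{N,L}(a,T):=2a\int_{1/2}^1F_{N,L}(a^2Tx)\,dx\qquad\text{in probability}.$$

In this regime the Hessian thus determines the transfer plot.

**Corollary 4.2 (Transfer dichotomy).**

1. *For $k=1$ there is a deterministic $\mathcal C_\infty$ with $\sup_{a,T}|\mathcal C_{N,L}/\mathcal C_\infty-1|\to0$. Hence a minimizer of the curve for one large model is optimal up to a factor $1+o(1)$ for any other, at all budgets simultaneously.*
2. *For $k=2$, let $L/T\to c\in(0,\infty)$. The minimizers of $\mathcal C_{N,L}(\cdot,T)$ on $[a_1,a_2]$ tend to $a_2$ if $c<4|y|^2a_1^2$, and to $a_1$ if $c>8|y|^2a_2^2$.*

*Proof.* Part 1 follows from Theorem 3.2, since $\operatorname{tr}\Theta^1_\infty\ge|y|^2$ by Lemma 3.3. In part 2, the theorem gives, uniformly in $a$,

$$\mathcal C_{N,L}(a,T)\to4|y|^2\int_{1/2}^1a\,e^{-4|y|^2a^2x/c}\,dx .$$

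The derivative of the integrand in $a$ has the sign of $1-8|y|^2a^2x/c$. This is negative throughout in the first case and positive throughout in the second. ∎

So with two-layer blocks and a common budget, the shallower model can select the largest learning rate on offer while the deeper one needs the smallest.

## 5 Case study: Width One at Any Learning Rate

The depth correction is not specific to small steps. Take $N=n=1$, freeze the input and output weights so that $f=\prod_\ell P_\ell$, and put $z=\log f$. At step $t$ we use an arbitrary loss $\mathcal L_t(z)$ and set $\rho_t=\mathcal L_t'(z_t)$. We measure the sharpness $\lambda_t$ on a fixed $C^2$ loss $\mathcal L(z)$.

**Proposition 5.1 (Evolution Laws).** *Fix $M,S>0$. Whp as $L\to\infty$, the following holds for every $\eta$ and every sequence of losses, for as long as $|z_t|\le M$ and $|\eta\rho_t|\le M$:*

$$z_{t+1}=z_t-\eta\kappa_t\rho_t+o(1),\qquad \lambda_t=\kappa_t\max\{\mathcal L''(z_t),0\}+o(1).$$

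*For $k=1$ this holds at all such times, with $\kappa_t=1+o(1)$. For $k=2$ it holds for $t\le SL$, with*

$$\kappa_t=2\exp\Big(-\frac{\eta^2}{L}\sum_{s<t}\rho_s^2\Big)+o(1).$$

*All errors are uniform in $t$.*

Any persistent gradient, including an oscillation at the Edge of Stability, therefore changes the two-layer evolution law within order $L$ steps. The one-layer law stays the same. For label noise at a minimizer, $\rho_t^2=\sigma^2y^2$, which matches the exponent in Theorem 3.2.

## 6 Discussion & Conclusions

**On Laziness within Blocks.** In our model the lazy two-layer limit coincides with a one-layer limit, so nothing is wrong with the limit itself. Transfer fails because laziness is temporary. It ends after order $L/(\sigma^2\eta^2)$ steps, and networks of different depths have progressed by different amounts at the same budget.

**On Proving Super Consistency.** For $k=1$ we do not control the distance between trajectories at late times. We show only that the limit reaches a floor that finite networks cannot undercut. This strategy may apply to other parametrizations.

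**Limitations.** We do not treat nonlinear activations or blocks with three or more layers. Theorem 3.2 takes $\eta\to0$ before the size limit, so it does not cover wide networks at the Edge of Stability, and it gives no rate in $N$ or $L$. The optima in Corollary 4.2(2) lie on the boundary of the search interval. Proposition 5.1 controls the evolution law, and does not claim that trajectories stay close when that law is chaotic.

---

# Appendix

## A Related works

**Depth limits.** Yang et al. (2023) identified the linearization of multi-layer blocks under Depth-$\mu$P. Dey et al. (2025) and Chizat (2025) study scalings that avoid it. Hayou and Yang (2023) show that width and depth limits commute at initialization. Chizat et al. (2024) prove the width limit of deep linear networks, and Bordelon and Pehlevan (2025) analyze linear residual networks by dynamical mean field theory. We know of no earlier result on the Hessian under Depth-$\mu$P that is uniform in time along noisy training.

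**Learning rate transfer.** Hayou (2025) proves transfer in width for linear networks at a fixed horizon. Ghosh et al. (2025), Sakai and Imaizumi (2026) and Wen et al. (2026) study its speed and its dependence on the horizon. Those results concern width, while the dichotomy here concerns depth.

**Noise and flatness.** That label noise penalizes the Hessian trace goes back to Blanc et al. (2020) and Damian et al. (2021). Lemma 3.3 adapts the sharpness lower bounds of Mulayoff and Michaeli (2020) and Marion and Chizat (2024). The latter also analyze noiseless gradient flow from a residual initialization. Exponential shrinkage of layer imbalance is known for diagonal networks (Pesme et al., 2021; Even et al., 2023), and Section 5 builds on that idea.

**Techniques.** Gassiat and Suciu (2024) use gradient inequalities that weaken with the distance from a rough initial path, as Lemma 3.4 does. Appendix D follows the energy–dissipation viewpoint of Sandier and Serfaty (2004).

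## B Proof of Proposition 3.1

Constants $c,C$ depend only on the data, and $c_R,C_R$ also depend on $R$. We call an $N\times N$ matrix *standard* if its entries are i.i.d. $\mathcal N(0,1/N)$. We use the following bound (Davidson and Szarek, 2001): for $a\ge b$, the singular values of an $a\times b$ matrix with i.i.d. $\mathcal N(0,1/a)$ entries lie within $(\sqrt b+x)/\sqrt a$ of $1$, with probability at least $1-2e^{-x^2/2}$.

### B.1 Initialization

**Lemma B.1.** *Let each $Z_\ell$ be standard and independent of the past. Let $C_\ell,D_\ell$ be predictable $N\times N$ matrices with $\sum_\ell\|C_\ell\|^2\|D_\ell\|^2\le V$. With probability at least $1-e^{-N}$, all partial sums of $\sum_\ell C_\ell Z_\ell D_\ell$ have operator norm at most $9\sqrt V$.*

*Proof.* Tested against two unit vectors, the sum is a martingale with conditionally Gaussian increments and total variance at most $V/N$. Its maximum exceeds $4.5\sqrt V$ with probability at most $e^{-10N}$. The operator norm is at most twice the maximum over pairs from a $\frac14$-net of the sphere, and there are at most $81^N$ such pairs. ∎

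When the coefficients are bounded only on a good event, we apply the lemma after setting to zero each coefficient that violates its bound.

Write $P_{j:i}=P_j\cdots P_{i+1}$, and let $g_\ell$ be the initial value of $P_{\ell:0}$. We have

$$P_{j:i}-I=L^{-1/2}\sum_{i<\ell\le j}W_\ell P_{\ell-1:i}.$$

Apply Lemma B.1, truncating when $\|P_{\ell-1:i}\|>2$. For two-layer blocks, condition on all the $A_\ell$, which whp have norm at most $3$. For $j-i\le10^{-4}L$ we get the bound $54\sqrt{(j-i)/L}\le0.54$, so the truncation never acts.

Take a union bound over $i,j$ and multiply a bounded number of such factors. For $L\ge10^4$, whp all initial weight matrices have norm at most $3$, $\frac12\le|v|\le2$, and

$$\|g_\ell^{\pm1}\|\le C,\qquad\|g_jg_i^{-1}-I\|\le C\sqrt{|j-i|/L},\qquad|f(\theta_0)|\le N^{-1/4}. \tag{4}$$

The last bound holds because $v$ is independent of $H_L$. These bounds also hold whp when $L\ge10^4$ is fixed and $N\to\infty$. We work on this event from now on.

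### B.2 Smoothness and the fitting phase

**Lemma B.2.** *On $|\theta-\theta_0|\le R$, the map $f$ and its first three derivatives are bounded by $C_R$.*

*Proof.* Let $u=\theta-\theta_0$, with component $u_\ell$ in block $\ell$. The resulting change $\Delta_\ell$ of $P_\ell$ satisfies $\|\Delta_\ell\|\le CL^{-1/2}(|u_\ell|+|u_\ell|^2)$. Hence $\sum_\ell\|\Delta_\ell\|\le C_R$. With later layers written on the left,

$$P_{j:i}(\theta)=g_j\prod_{i<\ell\le j}\big(I+g_\ell^{-1}\Delta_\ell\,g_{\ell-1}\big)\,g_i^{-1}. \tag{5}$$

So $|f|\le C_R$, and this holds for complex $u$ too. Cauchy's estimates and polarization bound the derivatives. ∎

**Lemma B.3.** *For large $N$, gradient flow from $\theta_0$ converges to $\mathcal M$, and its remaining path length at time $t$ is at most $Ce^{-ct}$.*

*Proof.* Initially $\Theta\succeq|b_0|^2G\succeq cI$. By Lemma B.2, such a bound persists up to a fixed time $t_1>0$. Together with (4), this gives $|r|\le(1-c)|y|$, and so $|f|\ge c|y|$, for all $t\ge t_1$.

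Put $e=|E|^2$. Since $f=X^\top E^\top b_0$, we have $\Theta\succeq(c/e)I$ for $t\ge t_1$. Since $f$ is linear in $E$, we have $\dot e=-2r^\top f\le C|r|$. Therefore

$$\frac{d}{dt}\log e\le\frac{C|r|}{e}\le-C'\frac{d|r|}{dt}.$$

Thus $e\le C$, and $\Theta\succeq cI$ for all time. The residual decays exponentially, and $|\dot\theta|\le-C\,d|r|/dt$ bounds the path length. ∎

Combining these lemmas with (3),

$$F(0)\le C,\qquad|\theta(\tau)-\theta_0|^2\le C(1+\tau). \tag{6}$$

### B.3 Coarse-graining the landscape

**Lemma B.4.** *Fix $m\ge10^4$. The network can be coupled with a one-layer-block network $\tilde f$ of width $N$, depth $m$ and gain $\kappa$, and a linear map $\Pi$ with $\Pi\Pi^\top=I$, so that for each $R$, whp*

$$\sup_{|u|\le R}|f(\theta_0+u)-\tilde f(\tilde\theta_0+\Pi u)|\le C_R\,m^{-1/2}.$$

*Proof.* Split the blocks into consecutive groups $I_1,\dots,I_m$ of sizes $K_i=L/m+O(1)$. The two networks share $E$ and $v$.

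*Coupling.* Put $Z_i=K_i^{-1/2}\big(\sum_{\ell\in I_i}W_\ell\big)S_i^{-1/2}$. Here $S_i=I$ for one-layer blocks, and $S_i=K_i^{-1}\sum_{\ell\in I_i}A_\ell^\top A_\ell=I+o(1)$ for two-layer blocks. The $Z_i$ are independent and standard. Use them as the initial block matrices of $\tilde f$, with factors $\tilde P_i$ and products $\tilde g_i$.

*Initial products.* The product of the $P_\ell$ over $I_i=(j,j']$ equals $\tilde P_i+R_i+o(1)$, where

$$R_i=L^{-1/2}\sum_{\ell\in I_i}W_\ell(P_{\ell-1:j}-I).$$

Lemma B.1 and (4) give $\|R_i\|\le C/m$. Let $\hat g_i$ be the value of $g$ at the end of $I_i$. Telescoping,

$$\tilde g_i^{-1}\hat g_i-I=\sum_{j\le i}\tilde g_j^{-1}R_j\,\hat g_{j-1}+o(1).$$

Replacing $\tilde g_j^{-1}$ by $\tilde g_{j-1}^{-1}$ costs $Cm^{-1/2}$ in total. The new sum has the form in Lemma B.1, with $V=C/m$. Hence, for $\ell\in I_i$, the matrices $g_\ell,g_{\ell-1},\tilde g_i,\tilde g_{i-1}$ are within $Cm^{-1/2}$ of each other, and so are their inverses.

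*Perturbations.* Let $\mathcal T_\ell u$ be the linear part of the change in $W_\ell$, namely $\sqrt\kappa\,u_\ell$ or $B_\ell\,\delta A_\ell+\delta B_\ell\,A_\ell$. Put $\Pi_i^0=(\kappa K_i)^{-1/2}\sum_{\ell\in I_i}\mathcal T_\ell$. For one-layer blocks, $\Pi_i^0\Pi_i^{0\top}=I$. For two-layer blocks this operator is

$$Y\mapsto\frac1{2K_i}\sum_{\ell\in I_i}\big(B_\ell B_\ell^\top Y+YA_\ell^\top A_\ell\big),$$

which is $I+o(1)$. Define $\Pi_i=(\Pi_i^0\Pi_i^{0\top})^{-1/2}\Pi_i^0$, and let $\Pi$ act as the identity on $E$ and $v$. The change of $\tilde P_i$ is then $\tilde\Delta_i=\sum_{\ell\in I_i}\Delta_\ell+o(1)$, uniformly for $|u|\le R$.

The numbers $s_i=\sum_{\ell\in I_i}\|\Delta_\ell\|$ satisfy $\sum s_i\le C_R$ and $\sum s_i^2\le C_R/m$. The part of the product in (5) that belongs to $I_i$ equals

$$I+\tilde g_i^{-1}\tilde\Delta_i\,\tilde g_{i-1}+O_R(s_i^2+s_im^{-1/2})+o(1).$$

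Multiply over $i$ and compare with (5) for $\tilde f$. ∎

### B.4 Conclusion

By Lemma B.2 and finite differences, the two functions in Lemma B.4 also have first and second derivatives within $C_Rm^{-1/6}$ of each other.

The dynamics are driven by the fields $-J^\top r$ and $-(I-J^\top\Theta^{-1}J)\nabla F$. On the part of $\mathcal M$ within a bounded ball, $\Theta\succeq c_RI$, because $|b_0|\ge|y|/\|EX\|$. We may therefore replace $\Theta^{-1}$ by $\max(\Theta,c_R)^{-1}$. Both fields are then Lipschitz on bounded balls, uniformly in size, and depend only on $f,Df,D^2f$.

Since $\Pi\Pi^\top=I$, the map $\Pi$ carries the dynamics of $u\mapsto\tilde f(\tilde\theta_0+\Pi u)$ to those of $\tilde f$, with the same kernel. Gronwall's inequality now shows that, on bounded time intervals, the outputs and kernels of the two networks differ whp by an amount that vanishes as $m\to\infty$. For the starting point $\theta(0)$, we first cut gradient flow at a large fixed time using Lemma B.3.

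It remains to let $N\to\infty$ at fixed $m$. Euler's method approximates the flows uniformly in $N$. After finitely many Euler or gradient descent steps, each block matrix is $Z_i$ plus a finite sum of outer products. Every vector involved is a linear combination of finitely many vectors $w(Z,Z^\top)x$, where $w$ is a word and $x$ is the initial $v$ or an initial column of $E$. The coefficients are continuous functions of the step size and of the inner products of these vectors.

Those inner products converge to constants, by the convergence of normalized traces of words in Gaussian matrices (Voiculescu, 1991) and the concentration of Gaussian quadratic forms. So each depth $m$ has a deterministic limit. By the comparison above, these limits are Cauchy in $m$, and the original network converges to their limit, which depends only on $\kappa$. ∎

## C Proof of Theorem 3.2: One-Layer Blocks

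### C.1 Proof of Lemma 3.3

Since $H_\ell^\top b_\ell=y$, Cauchy–Schwarz gives $H_\ell^\top H_\ell\succeq yy^\top/|b_\ell|^2$. By (1) and the AM–GM inequality,

$$\Theta\succeq\frac\kappa L\sum_\ell\frac{|b_\ell|^2}{|b_{\ell-1}|^2}\,yy^\top\succeq\kappa\Big(\frac{|b_L|^2}{|b_0|^2}\Big)^{1/L}yy^\top .$$

Finally, $|b_L|^2\ge|y|^2/|H_L|^2\ge|y|^2/F$ and $|b_0|^2\le F/\operatorname{tr}G$. ∎

### C.2 Proof of Lemma 3.4

**Tangent vectors.** For any matrices $Y_0,\dots,Y_L$, consider the variation

$$\delta E=Y_0E,\qquad\delta P_\ell=Y_\ell P_\ell-P_\ell Y_{\ell-1},\qquad\delta v=-Y_L^\top v .$$

It gives $\delta H_\ell=Y_\ell H_\ell$ and $\delta b_\ell=-Y_\ell^\top b_\ell$, so it is tangent to $\mathcal M$. Its squared length is $|\delta E|^2+|\delta v|^2+\frac L\kappa\sum_\ell|\delta P_\ell|^2$. Moreover,

$$\begin{aligned}\tfrac12\delta F={}&-\operatorname{tr}(G)\,b_0^\top Y_0b_0+\operatorname{tr}(H_L^\top Y_LH_L)\\&+\frac\kappa L\sum_\ell\Big[|b_\ell|^2\operatorname{tr}(H_{\ell-1}^\top Y_{\ell-1}H_{\ell-1})-|H_{\ell-1}|^2\,b_\ell^\top Y_\ell b_\ell\Big].\end{aligned}\tag{7}$$

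**A partition of the depth.** Fix a small $h>0$. With $u$ and $\Delta_\ell$ as in Lemma B.2, give layer $\ell$ the mass $\mu_\ell=1/L+\|\Delta_\ell\|$. For fixed $R$, $\max_\ell\mu_\ell\to0$. For large $L$ we can therefore split the layers into intervals $I=(i,j]$, each with mass in $[h^2,3h^2]$ and at least $1/h$ layers.

Cauchy–Schwarz gives $h^4\le|I|\sum_{\ell\in I}\mu_\ell^2$. Hence

$$\sum_I\frac L{|I|}\le Ch^{-4}(1+|u|^2). \tag{8}$$

By (4) and (5), $P_{\ell:i}=I+O(h)$ within each interval, with a constant independent of $R$. So $H_\ell$ and $b_\ell$ are constant there up to relative error $O(h)$. Put $\psi_I=|b_i|^2|H_i|^2\ge|y|^2$. Then

$$F=|b_0|^2\operatorname{tr}G+|H_L|^2+(1+O(h))\,\kappa\sum_I\frac{|I|}L\psi_I . \tag{9}$$

**Three moves.** On an interval $I=(i,j]$, take

$$Y_\ell=\chi_\ell\,P_{\ell:i}\,Y\,P_{\ell:i}^{-1},\qquad i\le\ell\le j,$$

where $|Y|\le C$, $0\le\chi_\ell\le1$ and $|\chi_\ell-\chi_{\ell-1}|\le2/|I|$. The conjugation cancels the rough part of the weights:

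$$\delta P_\ell=(\chi_\ell-\chi_{\ell-1})\,P_{\ell:i}\,Y\,P_{\ell-1:i}^{-1}.$$

So the interval contributes at most $CL/|I|$ to the squared length. Let $Q$ be the orthogonal projector onto the span of $b_i$ and the columns of $H_i$. Its rank is at most $n+1$. We add up the following moves.

1. On every interval, take $Y=b_ib_i^\top/|b_i|^2-Q$, and let $\chi$ be a tent that vanishes at both ends and has $\sum\chi_\ell\ge|I|/3$. Here $b_i^\top Yb_i=0$ and $|b_i|^2\operatorname{tr}(H_i^\top YH_i)=|y|^2-\psi_I$. The contribution to (7) is at most $\frac{\kappa|I|}L\big[-\frac13(\psi_I-|y|^2)+Ch\psi_I\big]$.
2. On the first interval, take $Y=Q$, with $\chi$ falling linearly from $1$ to $0$. The two terms in each bracket of (7) cancel up to $O(h\psi_I)$. The contribution is $-|b_0|^2\operatorname{tr}G+O(hF)$.
3. On the last interval, take $Y=-Q$, with $\chi$ rising linearly from $0$ to $1$. In the same way, the contribution is $-|H_L|^2+O(hF)$.

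By (9), the sum satisfies

$$\tfrac12\delta F\le-\tfrac13(F-\kappa|y|^2)+ChF\le-\varepsilon/4$$

for a small enough $h=h(\varepsilon,F_0)$. By (8), its squared length is at most $Ch^{-4}(1+|u|^2)$. The lemma follows from $|\nabla_{\mathcal M}F|\ge|\delta F|/|\delta\theta|$. ∎

### C.3 Uniformity in time

Fix $\varepsilon>0$. On any fixed time interval, Lemma 3.4 and (6) give whp $F'\le-c_\varepsilon/(1+\tau)$ as long as $F\ge\kappa|y|^2+\varepsilon$. The constant $c_\varepsilon$ does not depend on the interval. Since $\int d\tau/(1+\tau)$ diverges, there is a size-independent $\tau_1$ with $F(\tau_1)\le\kappa|y|^2+\varepsilon$ whp.

For every $\tau\ge\tau_1$, Lemma 3.3 and the monotonicity of $F$ show that $\Theta-(1-o(1))\kappa yy^\top$ is positive semidefinite with trace at most $\varepsilon+o(1)$. Hence, whp,

$$\sup_{\tau\ge\tau_1}\|\Theta_{N,L}(\tau)-\kappa yy^\top\|\le2\varepsilon .$$

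By Proposition 3.1, the same bound holds for $\Theta_\infty^\kappa$. This proves $\Theta_\infty^\kappa(\tau)\to\kappa yy^\top$ for both gains. Combined with Proposition 3.1 on $[0,\tau_1]$, it proves the one-layer law. ∎

## D Proof of Theorem 3.2: Two-Layer Blocks

Once the network is near $\Theta=2yy^\top$, the remaining value of $F$ is just enough to pay for shrinking the block weights exponentially. We show that any other behavior would dissipate more than is available.

### D.1 Windows

Put $\gamma=2|y|^2$. Fix $S>0$ and then a sufficiently small $\varepsilon>0$. In this appendix, $c$ and $C$ may depend on $S$ but not on $\varepsilon$, and $o(1)$ refers to fixed $S$ and $\varepsilon$.

By Appendix C, choose $\tau_1$ so that $\Theta^2_\infty(\tau)$ is within $\varepsilon$ of $2yy^\top$ in trace norm for $\tau\ge\tau_1$. By Proposition 3.1, $F(\tau_1)\le\gamma+2\varepsilon$ whp. We use the time $s=(\tau-\tau_1)/L\in[0,S]$ and write a dot for $d/ds$.

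Split the blocks into windows of $K=\lceil\varepsilon^{-2}\rceil$ consecutive blocks. In a window, stack the matrices $A_\ell/\sqrt K$ into $\mathbf A\in\mathbb R^{KN\times N}$, and the matrices $B_\ell^\top/\sqrt K$ into $\mathbf B$.

At initialization, whp the singular values of $[\mathbf A\;\mathbf B]$ are within $3\varepsilon$ of $1$ in every full window. By (6), at $s=0$ they are within $4\varepsilon$ of $1$ in all but a bounded number of windows. Discard these and the incomplete window. Write $\langle\cdot\rangle$ for $K/L$ times the sum over the others, so that $\langle1\rangle=1-o(1)$.

For each window, let $p$ and $q$ be the smallest singular values of $\mathbf A$ and $\mathbf B$. Let $Q_A$ and $Q_B$ be the projectors onto their ranges. Define

$$\omega=\|Q_AQ_B\|,\qquad\Phi=\tfrac\gamma2(p^2+q^2),\qquad V^2=|\dot{\mathbf A}|^2+|\dot{\mathbf B}|^2,\qquad\mathcal A(s)=\int_0^sV^2 .$$

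At $s=0$ we have $p,q\in[1-4\varepsilon,1+4\varepsilon]$ and $\omega\le C\varepsilon$. The identity (3) gives

$$F+\langle\mathcal A(s)\rangle\le\gamma+2\varepsilon. \tag{10}$$

Call a window *tame* at time $s$ if $\mathcal A(s)\le2\gamma$. Then $\|\mathbf A\|,\|\mathbf B\|\le C$, so each $P_\ell$ in the window is $I+o(1)$. Across the window, $H_\ell$ and $b_\ell$ equal their values $H$ and $b$ at its left end, up to relative error $o(1)$. Put $\psi=|b|^2|H|^2$.

### D.2 Two estimates for tame windows

**Kernel.** For $x\in\mathbb R^n$, a tame window contributes at least $\frac KL(p^2+q^2-o(1))_+|b|^2|Hx|^2$ to $x^\top\Theta x$. Since $|b||Hx|\ge|y^\top x|$,

$$\Theta\succeq\big(\langle(p^2+q^2)\mathbf 1_{\rm tame}\rangle-o(1)\big)\,yy^\top,\qquad F\ge\langle\Phi\,\mathbf 1_{\rm tame}\rangle-o(1). \tag{11}$$

**Speed.** We claim that a tame window with $p,q\ge\frac12e^{-\gamma S}$ and $\omega\le\frac12$ satisfies

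$$V^2\ge(1-\omega^2-o(1))\,2\gamma\Phi . \tag{12}$$

Write (2) as $\theta'=-\nabla\Lambda$, where $\Lambda=F-\nu^\top f$ and the multiplier $\nu$ is frozen at its current value. Regard the $P_\ell$, and the $A_\ell,B_\ell$ that appear explicitly in $\Theta_\ell$, as separate arguments of $\Lambda$. With $\Gamma_\ell=\sqrt L\,\partial\Lambda/\partial P_\ell$, the chain rule gives

$$\dot A_\ell=-2|b_\ell|^2A_\ell H_{\ell-1}H_{\ell-1}^\top-B_\ell^\top\Gamma_\ell,\qquad\dot B_\ell^\top=-2|H_{\ell-1}|^2B_\ell^\top b_\ell b_\ell^\top-A_\ell\Gamma_\ell^\top .$$

For neighboring blocks in the window, vary $\delta P_\ell=YP_\ell$ and $\delta P_{\ell+1}=-P_{\ell+1}Y$. Among all the forward and backward variables, this changes only $H_\ell$ and $b_\ell$, and it leaves $f$ fixed. So it changes $\Lambda$ only through $\Theta_\ell$ and $\Theta_{\ell+1}$, by at most $CK\psi|Y|/L$. Therefore

$$|\Gamma_\ell P_\ell^\top-P_{\ell+1}^\top\Gamma_{\ell+1}|\le CK\psi/\sqrt L .$$

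All the $\Gamma_\ell$ in the window thus equal one matrix $\Gamma$, up to $o(1)(|\Gamma|+\psi)$. Up to errors of this size in Frobenius norm,

$$\dot{\mathbf A}=-\mathbf AU_1-\mathbf B\Gamma,\qquad\dot{\mathbf B}=-\mathbf BU_2-\mathbf A\Gamma^\top,$$

where $U_1=2|b|^2HH^\top$ and $U_2=2|H|^2bb^\top$. Since $H^\top b=y$, both satisfy $|U_i|\ge\max(\gamma,2\psi/n)$.

By the definition of $\omega$,

$$|\mathbf AU_1+\mathbf B\Gamma|\ge\sqrt{1-\omega^2}\,\max\big(p|U_1|,\;q|\Gamma|\big).$$

The right side is at least $c(\psi+|\Gamma|)$, so the error is negligible relative to it. Hence $|\dot{\mathbf A}|^2\ge(1-\omega^2-o(1))\gamma^2p^2$. The same argument applies to $\mathbf B$, and (12) follows.

### D.3 Rigidity

The functions $p$ and $q$ are Lipschitz, with $\dot p^2+\dot q^2\le V^2$ almost everywhere. Define the nonnegative defect and its integral by

$$d=(\dot p+\gamma p)^2+(\dot q+\gamma q)^2+(V^2-\dot p^2-\dot q^2),\qquad\mathcal D(s)=\int_0^sd .$$

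Expanding the squares gives the identity

$$\dot\Phi+V^2=\tfrac12d+\tfrac12(V^2-2\gamma\Phi). \tag{13}$$

A small defect determines the state of the window. First, variation of constants gives

$$|p-e^{-\gamma s}|,\;|q-e^{-\gamma s}|\le4\varepsilon+\sqrt{S\mathcal D}. \tag{14}$$

Second, when $p>0$, we have $|\dot p|\le|Q_A\dot{\mathbf A}|$ and $\|\dot Q_A\|\le2|(I-Q_A)\dot{\mathbf A}|/p$, and likewise for $\mathbf B$. So $|\dot\omega|\le C\sqrt d$ while $p,q\ge\frac12e^{-\gamma S}$, which gives

$$\omega\le C\big(\varepsilon+\sqrt{\mathcal D}\big). \tag{15}$$

Choose $d_0=d_0(S)\in(0,\gamma)$ so that, for small $\varepsilon$, the bound $\mathcal D\le d_0$ implies $p,q\ge\frac12e^{-\gamma S}$ and $\omega\le\frac12$. Let $\bar{\mathcal D}=\min(\mathcal D,d_0)$ while the window is tame, and $\bar{\mathcal D}=d_0$ afterwards. Every tame window satisfies

$$V^2-2\gamma\Phi\ge-C(\varepsilon+\bar{\mathcal D}).$$

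If $\mathcal D\le d_0$, this follows from (12) and (15). Otherwise it follows from $\Phi\le C$ and $\bar{\mathcal D}=d_0$. Integrating (13), we find that every tame window satisfies

$$\Phi(s)\mathbf 1_{\rm tame}+\mathcal A(s)\ge\gamma-C\varepsilon+\tfrac12\bar{\mathcal D}(s)-C\int_0^s\bar{\mathcal D}.$$

The other windows satisfy this too, because $\mathcal A(s)>2\gamma$ for them. Averaging over windows and using (10) and (11),

$$\langle\bar{\mathcal D}(s)\rangle\le C\varepsilon+C\int_0^s\langle\bar{\mathcal D}\rangle .$$

Gronwall's inequality gives $\langle\bar{\mathcal D}(S)\rangle\le C\varepsilon$.

### D.4 Conclusion

By Markov's inequality, all but a fraction $C\sqrt\varepsilon$ of the windows have $\bar{\mathcal D}(S)\le\sqrt\varepsilon<d_0$. These are tame on $[0,S]$. By (14) and (15), they have $p,q=e^{-\gamma s}+O(\varepsilon^{1/4})$ and $\omega=O(\varepsilon^{1/4})$. From (11),

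$$\Theta\succeq\big(2e^{-2\gamma s}-C\varepsilon^{1/4}\big)yy^\top .$$

From (12), $\langle\mathcal A(s)\rangle\ge\gamma(1-e^{-2\gamma s})-C\varepsilon^{1/4}$. Then (10) gives

$$\operatorname{tr}\Theta\le\gamma e^{-2\gamma s}+C\varepsilon^{1/4}.$$

The trace of the lower bound matches this upper bound, so

$$\sup_{s\le S}\|\Theta-2e^{-2\gamma s}yy^\top\|\le C\varepsilon^{1/4}.$$

Since $e^{-2\gamma s}=e^{-4|y|^2\tau/L}+o(1)$, this is the claimed law on $[\tau_1,\tau_1+SL]$, up to an error $C\varepsilon^{1/4}$. Proposition 3.1 covers $[0,\tau_1]$. After time $\tau_1+SL$, both matrices in the theorem have norm at most $\gamma e^{-2\gamma S}+C\varepsilon^{1/4}$, by the monotonicity of $F$ and the choice of $\tau_1$. Let $\varepsilon\to0$, and then $S\to\infty$. ∎

## E Remaining Proofs

### E.1 Proof of Lemma 4.1

Here constants may depend on the fixed network and on $a$ and $T$. Fix a small $h>0$. By the convergence to (2), with probability tending to one the second half of the run stays within $h$ of a compact arc in $\mathcal M$. Stop the process if it leaves this neighborhood.

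The function $\Psi=r^\top\Theta^{-1}r$ has gradient $2J^\top\Theta^{-1}r+O(|r|^2)$ and Hessian $2J^\top\Theta^{-1}J+O(|r|)$. Its conditional mean increment is therefore

$$-2\eta|r|^2(1+O(h))+\eta^2\big(\sigma^2F+O(h+\eta)\big).$$

Its martingale increments are $O(\eta h+\eta^2)$, and $\Psi=O(h^2)$. Sum over the $O(\eta^{-2})$ steps, and let $\eta\to0$ and then $h\to0$. This gives $4\eta\sum_t\mathcal L(\theta_t)-\eta^2\sigma^2\sum_tF(\theta_t)\to0$ in probability. The second sum is a Riemann sum along (2), which proves the lemma. ∎

### E.2 Proof of Proposition 5.1

Let $\tilde O$ hide powers of $\log L$. Whp all initial weights are $\tilde O(1)$. Define $\kappa_t=|\nabla z|^2$ at step $t$. The Hessian is $\mathcal L''\nabla z\nabla z^\top+\mathcal L'\nabla^2z$, and $\|\nabla^2z\|=o(1)$ while the weights are $\tilde O(1)$. This gives the formula for $\lambda_t$ once the weights are controlled.

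**One layer.** The update is $P_\ell^+=P_\ell-\eta\rho/(LP_\ell)$. It multiplies each difference $P_\ell^2-P_j^2$ by $1-(\eta\rho)^2/(LP_\ell P_j)^2$. By induction, these differences never grow, and $|z|\le M$ then forces $P_\ell=1+\tilde O(L^{-1/2})$ at all times. Hence $\kappa_t=\frac1L\sum_\ell P_\ell^{-2}=1+o(1)$ and $z^+=z-\eta\kappa_t\rho+O(1/L)$.

**Two layers.** Put $e_t=\eta\rho_t/\sqrt L$. The update multiplies $A_\ell\pm B_\ell$ by $1\mp e_t/P_\ell$. Let $Y_\ell(t)=\sum_{s<t}e_s/P_\ell(s)$, and argue by induction on $t\le SL$ under the hypothesis $\max_\ell|Y_\ell|\le1$. Then

$$(A_\ell\pm B_\ell)_t=(A_\ell\pm B_\ell)_0\,\exp\Big(\mp Y_\ell(t)-\tfrac12\sum_{s<t}e_s^2+o(1)\Big). \tag{16}$$

So the weights are $\tilde O(1)$, $P_\ell=1+\tilde O(L^{-1/2})$, and $\kappa_t=\frac1L\sum_\ell(A_\ell^2+B_\ell^2)/P_\ell^2$ is bounded away from zero. The exact increments are

$$\Delta P_\ell=-\frac{\eta\rho\,(A_\ell^2+B_\ell^2)}{LP_\ell}+\frac{e^2(P_\ell-1)}{P_\ell^2},\qquad\Delta(A_\ell^2+B_\ell^2)=-\frac{4\eta\rho\,(P_\ell-1)}{P_\ell}+\frac{e^2(A_\ell^2+B_\ell^2)}{P_\ell^2}.$$

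Since $\sum_\ell(P_\ell-1)/P_\ell^3=z+\tilde O(1)=\tilde O(1)$, they give

$$\Delta z=-\eta\kappa_t\rho_t+\tilde O(1/L),\qquad\Delta\kappa=\tilde O(1/L),\qquad\Delta P_\ell=\tilde O(1/L).$$

Consequently,

$$Y_\ell(t)=-L^{-1/2}\sum_{s<t}\frac{\Delta z_s}{\kappa_sP_\ell(s)}+\tilde O(L^{-1/2}).$$

The sequence $1/(\kappa_sP_\ell(s))$ has total variation $\tilde O(1)$, and $|z_s|\le M$. Summation by parts gives $Y_\ell=\tilde O(L^{-1/2})$, which closes the induction. Substituting into (16), and using $\frac1L\sum_\ell(A_\ell^2+B_\ell^2)\to2$ at initialization, gives the formula for $\kappa_t$. ∎
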